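# Adapting to Hidden Interventions without Labels: Linear Models with One Proxy

Claude

*Autonomous unpublished manuscript*

## Abstract

We study prediction after an unknown additive intervention on unobserved variables. The training data contain one noisy proxy of these variables, and the test data contain no labels. We randomly translate the training covariates until they match the test covariates, and let the labels follow an invariant linear predictor. In a linear structural causal model with independent bounded noise terms, we prove that this recovers the test risk of kernel predictors from $N$ observations at rate $N^{-1/2}$, up to a factor of at most $\log\log N$. Minimizing the estimated risk learns the Bayes predictor for the intervention that actually occurred. The noise distributions are unknown and otherwise arbitrary, so the result covers models in which the intervention itself cannot be learned at any polynomial rate. A matching lower bound shows that $\log\log N$ is the exact worst-case price of estimating the risk without labels. If no invariant predictor exists, adaptation from the covariates alone is impossible, but a second proxy restores it.

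## 1 Introduction

A predictor that is protected against distribution shift usually pays for this protection when the anticipated shift does not occur. Anchor Regression (Rothenhäusler et al., 2021) makes the price explicit. It minimizes the worst-case loss under interventions of strength $\lambda$ on an anchor variable $A$, and accepts a larger training loss as $\lambda$ grows.

Oberst et al. (2021) considered the case where $A$ is hidden. They showed that two noisy proxies recover the guarantee of Anchor Regression, while one proxy in general does not. Their predictors are linear, and the user must supply either $\lambda$ or the test-time mean and covariance of a proxy.

The covariates $X$ of the test points also carry information about the intervention. We ask whether they can replace the second proxy and the choice of $\lambda$, and whether they suffice to learn the best nonlinear predictor. The obstacle is that $X$ reveals the intervention only through a convolution with unknown noise. Deconvolution can be logarithmically slow even when the noise distribution is known (Fan, 1991).

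**Conceptual example**: Let $q$ be a multiple of four and $S\sim\mathrm{Bin}(q,1/2)$. Let $Y=S/q-1/2$ and $X=Y+A$, where $A$ is a random sign. At test time $A$ is shifted by $J/q$, where $J$ is an independent copy of $S$, conditioned either to be even or to be odd. The two test distributions of $(X,Y)$ are mutually singular, because $X-Y$ reveals the parity of $J$. However, the two generating functions of $S+J$ differ by

$$2\Big(\frac{1+z}{2}\Big)^q\Big(\frac{1-z}{2}\Big)^q=2\Big(\frac{1-z^2}{4}\Big)^q. \tag{1}$$

The two distributions of $X$ are therefore within $2^{-q}$ in total variation, and exponentially many unlabeled points are needed to tell them apart.

For predicting $Y$, there is no need to tell them apart. Weighting by $Y$ replaces just one of the $q$ factors $(1+z)/2$ by $(z-1)/4$. The cancellation in (1) survives, and the two measures $\mathbb E[Y\mathbf 1\{X\in\cdot\}]$ are also exponentially close.

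**Matching covariates instead of recovering the shift**: We show that this happens for every bounded noise distribution and every linear causal structure with an invariant predictor. Any shift that approximately explains the test covariates also approximately explains their correlations with the missing labels. Our contributions are the following.

- *Adaptation to bounded shifts*: In Section 3 we prove this stability property without any condition on characteristic functions. It yields an estimator that uses one proxy, converges to the Bayes risk of the test distribution, and attains the usual rates of supervised learning up to iterated logarithms.
- *The price of missing labels*: In Section 4 we determine the minimax rate of label-free risk estimation, including the factor $\log\log N$. We also show that none of our three structural assumptions can be dropped.

Section 5 discusses related work. The results are theoretical, and their proofs are in the supplement.

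## 2 Preliminaries

### 2.1 Notation

We write $|\cdot|$ for the Euclidean norm of a vector or tensor, and $\mathbb B_r$ for the closed ball of radius $r$ in $\mathbb R^{d_X}$. For a finite signed measure $\sigma$, we write $\|\sigma\|_1$ for its total mass in absolute value and $\mathcal F\sigma(t)=\int e^{\mathrm it^\top x}\sigma(dx)$ for its Fourier transform. Convolution is denoted by $*$. The letter $C$ denotes an absolute constant that may change between lines.

### 2.2 Linear structural causal model

Let $X\in\mathbb R^{d_X}$ be the covariates, $Y\in\mathbb R$ the target, $A\in\mathbb R^{d_A}$ the hidden anchor, and $H$ a vector of further hidden variables.

**Assumption 1 (Linear SCM).** The training distribution is generated by

$$\begin{pmatrix}X\\Y\\H\end{pmatrix}:=B\begin{pmatrix}X\\Y\\H\end{pmatrix}+M_AA+\epsilon .$$

The variables $A,\epsilon_1,\dots,\epsilon_D$ are jointly independent and centered, with finite variance. The matrices $\mathrm{Id}-B$ and $\Sigma_A=\mathbb E[AA^\top]$ are invertible.

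The graph is unknown and may contain cycles. Unlike Oberst et al., we require the coordinates of $\epsilon$ to be independent, so that further confounding acts linearly through $H$. Solving the equations gives

$$X=\Gamma_XA+\sum_j u_j\epsilon_j,\qquad Y=\Gamma_Y^\top A+\sum_j v_j\epsilon_j. \tag{2}$$

**Assumption 2 (Single proxy).** During training we observe $W:=\beta_W^\top A+\epsilon_W$, where $\beta_W$ has rank $d_A$. The noise $\epsilon_W$ is centered, has finite variance and is independent of $(A,\epsilon)$.

**Assumption 3 (Invariant predictor).** The equation $\mathbb E[W(Y-\theta^\top X)]=0$ has a solution. We let $\theta$ be the solution of minimal norm.

The left-hand side equals $\beta_W^\top\Sigma_A(\Gamma_Y-\Gamma_X^\top\theta)$. Assumption 3 is thus an observable condition, equivalent to $\Gamma_Y=\Gamma_X^\top\theta$. It holds whenever every direction of $A$ has some effect on $X$. The anchor may act directly on $Y$, and $\theta$ need not be causal. The *invariant residual* is

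$$\xi:=Y-\theta^\top X=\sum_jw_j\epsilon_j,\qquad w_j=v_j-\theta^\top u_j. \tag{3}$$

We observe $n$ independent training points $(X_i,Y_i,W_i)$ and, independently, $m$ independent test covariates $X_i'$. Put $N=\min(n,m)$, and assume $N\ge16$.

**Assumption 4 (Bounded additive interventions).** The $i$th test point is generated with $A$ replaced by $A+\Delta_i$, where $\Delta_i$ is independent of $(A,\epsilon)$. For a known $r$, we have $|\Gamma_X\Delta_i|\le r$ and, in training, $|X|\le r$. The residual $\xi$ is bounded.

The distributions of the $\Delta_i$ are unknown and may differ between test points. Our bounds involve the constant

$$b\ \ge\ \|\xi\|_\infty+r\sum_{j:\,u_j\ne0}\frac{|w_j|}{|u_j|},\qquad b>0. \tag{4}$$

Each ratio compares the effect of a noise term on $\xi$ with its effect on $X$. We relax boundedness in Section 3.4.

### 2.3 Worst-case risk and actual risk

Let $\mathbb E_{te}$ denote expectation under the average of the $m$ test distributions, and let $\mathcal R(f)=\mathbb E_{te}[(Y-f(X))^2]$.

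For a linear predictor $\gamma$, put $a_\gamma=\Gamma_Y-\Gamma_X^\top\gamma$. A shift $\Delta$ increases its risk by $a_\gamma^\top\mathbb E[\Delta\Delta^\top]a_\gamma$. Hence, for $\lambda\ge0$, the Anchor Regression objective

$$\ell_{AR}(\gamma,\lambda)=\mathbb E[(Y-\gamma^\top X)^2]+\lambda\,a_\gamma^\top\Sigma_Aa_\gamma \tag{5}$$

is the worst-case risk over additive interventions with $\mathbb E[\Delta\Delta^\top]\preceq\lambda\Sigma_A$. These interventions already generate the entire trade-off in $\lambda$.

Our goal is to minimize $\mathcal R$ itself. For $f(x)=\theta^\top x+g(x)$,

$$\mathcal R(f)=\mathbb E[\xi^2]-2\,\mathbb E_{te}[\xi g(X)]+\mathbb E_{te}[g(X)^2]. \tag{6}$$

Only the middle term requires test labels. It is determined by

$$\rho(t):=\mathbb E_{te}[\xi e^{\mathrm it^\top X}].$$

Let $P$ and $Q$ be the training and test distributions of $X$. Let $G$ be the average of the distributions of the $\Gamma_X\Delta_i$, and let $\rho_0(t)=\mathbb E[\xi e^{\mathrm it^\top X}]$. Then

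$$Q=P*G,\qquad \rho=\rho_0\,\mathcal FG. \tag{7}$$

Since $\mathcal FP$ is analytic, $\rho$ is identified as $\rho_0\,\mathcal FQ/\mathcal FP$. This formula gives no rate of estimation, because the denominator is unknown, may have zeros and may be extremely small.

## 3 Adaptation to bounded shifts

### 3.1 Matching the covariates is enough

We measure a signed measure $\sigma$ on $\mathbb B_{2r}$ near the frequency $t$ by

$$\|\sigma\|_t^2:=\sum_{l\ge0}(3r)^{-2l}\Big|\int x^{\otimes l}e^{\mathrm it^\top x}\sigma(dx)\Big|^2=\iint\frac{e^{\mathrm it^\top(x-y)}}{1-x^\top y/(9r^2)}\,\sigma(dx)\sigma(dy).$$

Empirical measures converge in this norm at the parametric rate, at every frequency and in every dimension. Define

$$L_N(t):=\log\big(e+\min\{r|t|,\ \log N\}\big).$$

**Theorem 1 (Stability).** *Under Assumptions 1–4, for every signed measure $\mu$ on $\mathbb B_r$, every $t\in\mathbb R^{d_X}$ and every real $N\ge16$,*

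$$|\rho_0(t)\,\mathcal F\mu(t)|\ \le\ Cb\Big(L_N(t)\,\|P*\mu\|_t+\frac{\|\mu\|_1}{N}\Big).$$

Take $\mu=G-G'$ for two distributions of shifts. The left-hand side is the error in $\rho(t)$ caused by mistaking $G$ for $G'$. The right-hand side is small as soon as $G$ and $G'$ produce similar covariates, even if $G$ and $G'$ are far apart.

The reason is that linearity and independence make $\rho_0$ a sum of terms, each obtained by differentiating one factor of $\mathcal FP$. We prove that if a product of entire functions of exponential type is small, it remains almost as small when one factor is differentiated (Lemma A.1).

### 3.2 Adaptation with a single proxy

Let $\Lambda$ be any symmetric probability measure on $\mathbb R^{d_X}$. Let $\mathcal H$ be the reproducing kernel Hilbert space of $k(x,y)=\int e^{\mathrm it^\top(x-y)}\Lambda(dt)$, and write $\|\cdot\|_\Lambda$ for the norm of $L^2(\Lambda)$. We match covariates using the kernel

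$$K(x,y)=\frac{\int L_N(t)^2e^{\mathrm it^\top(x-y)}\Lambda(dt)}{1-x^\top y/(9r^2)},$$

whose maximum mean discrepancy is

$$\|\sigma\|_K^2=\iint K\,d\sigma\,d\sigma=\int L_N(t)^2\|\sigma\|_t^2\,\Lambda(dt).$$

**Definition 1 (Matched Shift Regression).** Let $\hat P$ and $\hat Q$ be the empirical distributions of the training and test covariates.

1. From the empirical cross-moments, compute
$$\hat\theta=(\hat\Sigma_{WX}^\top\hat\Sigma_{WX}+n^{-1/2}\mathrm{Id})^{-1}\hat\Sigma_{WX}^\top\hat\Sigma_{WY},\qquad \hat\xi_i=Y_i-\hat\theta^\top X_i.$$
2. Let $\hat G$ be any minimizer of $\|\hat P*G'-\hat Q\|_K$ over probability measures $G'$ on $\mathbb B_r$.
3. Estimate the risk of $f_g(x)=\hat\theta^\top x+g(x)$ by
$$\hat\ell(g)=\frac1n\sum_i\hat\xi_i^2-\frac2n\sum_i\hat\xi_i\int g(X_i+\delta)\,\hat G(d\delta)+\frac1m\sum_ig(X_i')^2 .$$

Step 2 is a convex problem, and a minimizer exists by weak compactness. The middle term of $\hat\ell$ treats $(X_i+\delta,\ Y_i+\hat\theta^\top\delta)$, with $\delta\sim\hat G$, as a labeled test point. The corresponding estimate of $\rho$ is

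$$\hat\rho(t)=\mathcal F\hat G(t)\cdot\frac1n\sum_i\hat\xi_ie^{\mathrm it^\top X_i}.$$

**Theorem 2 (Label-free estimation).** *Let $\bar L=\|L_N\|_\Lambda$. Under Assumptions 1–4,*

$$\|\hat\rho-\rho\|_\Lambda\le\mathcal E+r|\hat\theta-\theta|,\qquad\text{where}\quad\big(\mathbb E\,\mathcal E^2\big)^{1/2}\le\frac{Cb\bar L}{\sqrt N}.$$

*This holds for any estimator $\hat\theta$. The one in Definition 1 satisfies $|\hat\theta-\theta|=O_P(n^{-1/2})$.*

For a fixed Gaussian, Laplace or Matérn kernel, $\bar L$ is bounded in $N$, so the rate is $N^{-1/2}$. For every kernel and every bandwidth, $\bar L\le\log(e+\log N)$. The bound on $\mathcal E$ depends on the dimensions and the noise distributions only through $r$, $b$ and $\bar L$. The quality of the proxy affects only $\hat\theta$.

**Corollary 1 (Learning the Bayes predictor).** *Under Assumptions 1–4,*

$$\sup_{g\in\mathcal H}\frac{|\hat\ell(g)-\mathcal R(f_g)|}{(b+\|g\|_{\mathcal H})^2}=O_P\Big(\frac{\bar L}{\sqrt N}\Big).$$

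*If $\hat g$ minimizes $\hat\ell$ over $\|g\|_{\mathcal H}\le s$, then*

$$\mathcal R(f_{\hat g})\le\inf_{\|g\|_{\mathcal H}\le s}\mathcal R(\theta^\top x+g)+(b+s)^2\,O_P\Big(\frac{\bar L}{\sqrt N}\Big).$$

*If $G$ and $\Lambda$ are fixed, $\Lambda$ has full support and $s=N^{1/8}$, then $\mathcal R(f_{\hat g})$ converges in probability to the infimum of $\mathcal R$ over all measurable predictors.*

By (5), this limit is at most $\min_\gamma\ell_{AR}(\gamma,\lambda)$ for every $\lambda$ whose robustness set contains the intervention. One procedure with one proxy thus meets all of these guarantees at once. Choosing $r$ too large affects the error bound but not the limit.

Since the bound on $\bar L$ is uniform in the bandwidth, we also recover the classical rates of nonparametric regression. Let $g^*(x)=\mathbb E_{te}[\xi\mid X=x]$, so that the Bayes predictor is $\theta^\top x+g^*(x)$.

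**Corollary 2 (Nonparametric rates).** *Suppose in addition that $Q$ has a density $p_Q$, and that $p_Q$ and $g^*p_Q$ lie in the Sobolev space $H^\alpha(\mathbb R^{d_X})$. There is an estimator $\hat g$, computed from $\hat\rho$, $\hat Q$, $\alpha$ and $b$, such that*

$$\int(\hat g-g^*)^2p_Q^2=O_P\Big(\Big(\frac{(\log\log N)^2}{N}\Big)^{\frac{2\alpha}{2\alpha+d_X}}\Big).$$

### 3.3 Evaluating arbitrary predictors

If the training distribution is known, as in the population analysis of Oberst et al., no smoothness of the predictor is needed. The next result applies, for example, to trees and neural networks.

**Theorem 3.** *In addition to Assumptions 1–4, suppose that $P$ has a bounded density $p$, and that $p(x)\,\mathbb E[\xi\mid X=x]$ lies in $H^\alpha(\mathbb R^{d_X})$ for some $\alpha>0$. For every bounded measurable $g$ there is a function $\tilde g$, depending only on $g$, $m$, $r$ and the training distribution, such that*

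$$\mathbb E[\xi^2]+\frac1m\sum_i\big(g(X_i')^2-2\tilde g(X_i')\big)$$

*estimates $\mathcal R(\theta^\top x+g)$ with root mean squared error $O(\log\log m/\sqrt m)$. The bound is uniform over the interventions and over $\|g\|_\infty\le1$.*

### 3.4 Two proxies, and unbounded variables

A second proxy removes the need for Assumption 3. Suppose that $W$ is recorded at test time, and that $\epsilon_W$ is a linear combination of independent noise terms. Suppose also that the training data contain a further proxy $Z$ of rank $d_A$, with independent noise. Then $W$ can be included among the covariates in Assumption 1. Every direction of $A$ affects $(X,W)$, so an invariant predictor always exists. All of the results above apply with $(X,W)$ in place of $X$ and $Z$ in place of $W$.

Unbounded noise with light tails costs only logarithms. The following result covers the Gaussian model that Oberst et al. use to show that one proxy does not identify the Anchor Regression solution.

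**Proposition 1.** *Let $n=m=N$. Replace the boundedness conditions in Assumption 4 by uniformly sub-exponential tails for $A$, the $\epsilon_j$ and the $\Delta_i$. Run the estimator with $r=c\log N$, where $c$ is large enough for the model. Then*

$$\|\hat\rho-\rho\|_\Lambda=O_P\big(\log N\,\log\log N/\sqrt N\big),$$

*and Corollary 1 holds with $b$ of order $\log N$.*

## 4 The price of missing labels

### 4.1 The iterated logarithm is necessary

Let $\mathcal M$ be the class of all models and interventions that satisfy Assumptions 1–4 with $d_X=1$, $\theta=0$, $r=2$ and $b=3$. In this class $\rho(t)=\mathbb E_{te}[Ye^{\mathrm itX}]$.

The real and imaginary parts of $4\rho(t)$ are differences between the risks of the predictors $\pm\cos(tx)$ and $\pm\sin(tx)$. These predictors have unit norm for the kernel $\cos(t(x-y))$. A lower bound for $\rho(t)$ is therefore a lower bound for estimating the risk of kernel predictors.

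**Theorem 4 (Minimax rate).** *For $n\ge m\ge256$ and $T\ge2\pi$, up to absolute constants,*

$$\sup_{|t|\le T}\ \inf_{\tilde\rho}\ \sup_{\mathcal M}\ \mathbb E|\tilde\rho-\rho(t)|\ \asymp\ \frac{\log\big(e+\min\{T,\log m\}\big)}{\sqrt m}.$$

*The infimum is over all estimators. The lower bound holds even if the entire training SCM is known.*

With test labels, a sample mean has error at most $3/\sqrt m$ at every frequency. Without them, the worst-case error is of order $\log\log m/\sqrt m$. Neither observing $A$ during training nor knowing the noise distributions improves on this.

### 4.2 The structural assumptions are necessary

**Proposition 2.**

*(a) Suppose that Assumptions 1 and 2 hold but Assumption 3 fails. There are two deterministic shifts such that, under one of them, any procedure based on the training data and test covariates has expected excess risk bounded away from zero, whatever $n$ and $m$ are.*

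*(b) Suppose that the coordinates of $\epsilon$ may be dependent. For every $n$ and $m$ there is a frequency $t$ at which the minimax error for $\rho(t)$ exceeds an absolute constant, over models with $r$ and $b$ bounded by absolute constants.*

*(c) The conclusion of (b) also holds with independent noise terms if the intervention $do(A:=0)$ is allowed.*

Part (b) shows that Theorem 1 depends on the linearity of the hidden confounding, and is not a property of convolution alone. Part (c) reflects that an intervention which removes variation from $A$ can expose structure that was blurred during training.

## 5 Discussion and related work

Under our assumptions, the trade-off between robustness and accuracy disappears once a large batch of test covariates is available. The invariant predictor may be too conservative to use directly, but it tells us how labels move with the covariates, and a single proxy identifies it.

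Anchor Regression and its extensions minimize a worst-case risk over a set chosen before testing (Rothenhäusler et al., 2021; Oberst et al., 2021; Shen et al., 2023; Kostin et al., 2025; Londschien, 2026). They remain the appropriate tools when test covariates are unavailable. Our estimator can be viewed as a nonparametric form of Targeted Anchor Regression in which the target is estimated.

Unlabeled test data have been used in linear SCMs by Chen and Bühlmann (2021), who analyze linear methods based on invariant projections. The closest idea is that of García Meixide and Ríos Insua (2024), who correct a linear predictor using test moments and an invariant covariance between covariates and residual. Equation (7) is a nonparametric counterpart of that correction.

Proxy methods for latent shift use rank conditions for finitely many latent classes (Alabdulmohsin et al., 2023; Prashant et al., 2025; Iglesias-Alonso et al., 2025; Rahiminasab et al., 2026), or completeness and bridge functions (Tsai et al., 2024). They allow more general mechanisms than we do, but they rely on solving an inverse problem. In our setting the conditioning of the convolution operator does not enter the error bound at all.

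Transforming training data to match test covariates in maximum mean discrepancy (Gretton et al., 2012) was proposed by Zhang et al. (2013). Schneider et al. (2023) use observed anchors for data augmentation.

The ratio formula after (7) is a version of the empirical Bayes identities of Robbins (1956) and Tweedie (Efron, 2011). Pensky (1997) and Raphan and Simoncelli (2011) treat general known additive noise, using Fourier division. For Gaussian noise, Jiang and Zhang (2009) show that a prior which fits the marginal distribution gives a nearly optimal posterior mean. Theorem 1 establishes a Fourier-analytic form of that phenomenon for every bounded noise distribution. To our knowledge, neither this universality nor the rate in Theorem 4 was known, even for scalar observations with known noise.

Our proofs use two classical devices. The first step of Lemma A.1 is Landau's estimate for logarithmic derivatives (Titchmarsh, 1986, §3.9). The lower bound uses the filter polynomials of Butterworth (1930).

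Our results concern squared loss. The lower bound concerns risk estimation, and we do not know whether the iterated logarithm is also needed in Corollary 2. We have not studied the cost of computing $\hat G$ in high dimensions.

---

# Supplementary Materials

Section A.1 contains three lemmas, of which the first is the main analytic step. Sections A.2 and A.3 prove the results of Sections 3 and 4.

## A Proofs

### A.1 Auxiliary results

**Lemma A.1 (Differentiating one factor).** *Let $f_1,f_2$ be entire functions such that, for all $z\in\mathbb C$,*

$$|f_1(z)|\le e^{|z|},\qquad|f_1(z)f_2(z)|\le\varepsilon e^{|z|}.$$

*Let $R\ge2$, and suppose that $|f_1(z_0)|\ge e^{-R}$ for some $|z_0|\le R$. Then $|f_1'(0)f_2(0)|\le C\varepsilon\log R$.*

*Proof.* Put $F=f_1f_2$. If $f_2(0)=0$ there is nothing to prove. If $f_1(0)=0$, then $f_1'(0)f_2(0)=F'(0)$, which has modulus at most $e\varepsilon$ by Cauchy's estimate. Assume from now on that $F(0)\ne0$.

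*Step 1: Removing nearby zeros.* Let $z_1,\dots,z_\kappa$ be the zeros of $f_1$ in the disc $|z-z_0|\le2R$, listed with multiplicity and ordered by increasing modulus. Define the entire function

$$f_0(z)=f_1(z)\prod_{l=1}^\kappa\frac{z_0-z_l}{z-z_l}.$$

On the circle $|z-z_0|=6R$, each factor in the product has modulus at most $1/2$, and $|f_1|\le e^{7R}$. Since $f_0(z_0)=f_1(z_0)$, the maximum principle gives

$$|f_0(z)|\le2^{-\kappa}e^{8R}|f_0(z_0)|\qquad\text{for }|z-z_0|\le6R.$$

Taking $z=z_0$ shows that $\kappa\le12R$.

On the disc $|z-z_0|\le2R$, the function $\log(f_0/f_0(z_0))$ is analytic, vanishes at the center and has real part at most $8R$. By the Borel–Carathéodory inequality, its modulus is at most $48R$ on $|z-z_0|\le3R/2$. Cauchy's estimate on $|z|\le R/2$ gives $|f_0'(0)/f_0(0)|\le96$. Therefore

$$\Big|\frac{f_1'(0)}{f_1(0)}\Big|\le96+\sum_{l=1}^\kappa\frac1{|z_l|}. \tag{8}$$

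*Step 2: The zeros of $f_1$ are zeros of $F$.* Apply Jensen's formula to $F$ on the disc $|z|\le l$. Keep only the zeros $z_1,\dots,z_l$, and use $\log^+(l/|z_j|)\ge\log(l/|z_l|)$ for $j\le l$. This gives

$$|F(0)|\,(l/|z_l|)^l\le\varepsilon e^l.$$

Since $\varepsilon/|F(0)|\ge1$, it follows that

$$\frac l{|z_l|}\le e\Big(\frac\varepsilon{|F(0)|}\Big)^{1/l}\le\frac{e\varepsilon}{|F(0)|}.$$

Multiplying (8) by $|F(0)|$, we obtain

$$|f_1'(0)f_2(0)|\le96\varepsilon+e\varepsilon\sum_{l\le12R}\frac1l\le C\varepsilon\log R.\qquad\square$$

For $a>0$, define $\|\sigma\|_{t,a}$ in the same way as $\|\sigma\|_t$, with $3r$ replaced by $a$. By definition,

$$\Big|\int x^{\otimes l}e^{\mathrm it^\top x}\sigma(dx)\Big|\le a^l\|\sigma\|_{t,a}. \tag{9}$$

**Lemma A.2.**

*(i) If $\sigma$ is supported on $\mathbb B_{2r}$ and $\omega$ is a real unit vector, then $|\mathcal F\sigma(t+z\omega/(3r))|\le\|\sigma\|_te^{|z|}$ for all $z\in\mathbb C$.*

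*(ii) If $\sigma$ is supported on $\mathbb B_r$ and $G'$ is a probability measure on $\mathbb B_r$, then $\|\sigma*G'\|_t\le2\|\sigma\|_{t,3r/2}$.*

*Proof.* For (i), expand $\exp(\mathrm iz\omega^\top x/(3r))$ in its power series and apply (9) with $a=3r$.

For (ii), expand $(x+\delta)^{\otimes l}$ into $2^l$ terms. Up to a permutation of axes, each has the form $x^{\otimes j}\otimes\delta^{\otimes(l-j)}$. By (9), the $l$th tensor in the definition of $\|\sigma*G'\|_t$ has norm at most

$$\sum_{j=0}^l\binom lj(3r/2)^jr^{l-j}\|\sigma\|_{t,3r/2}=(5r/2)^l\|\sigma\|_{t,3r/2}.$$

The claim follows from $\sum_l(5/6)^{2l}=36/11\le4$. $\square$

**Lemma A.3.** *The estimator in Definition 1 satisfies $|\hat\theta-\theta|=O_P(n^{-1/2})$.*

*Proof.* Write $\Sigma=\Sigma_{WX}$, $E=\hat\Sigma-\Sigma$, $\tau=n^{-1/2}$ and $V=(\hat\Sigma^\top\hat\Sigma+\tau\,\mathrm{Id})^{-1}$. The entries of $WX^\top$ and $WY$ have finite variance. Hence $E$ and $\zeta:=\hat\Sigma_{WY}-\hat\Sigma\theta$ are $O_P(\tau)$.

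The singular values of $V\hat\Sigma^\top$ are $s/(s^2+\tau)$, where $s$ ranges over the singular values of $\hat\Sigma$. By Weyl's inequality, each $s$ is within $\|E\|$ of zero or of a positive singular value of $\Sigma$. Thus $\|V\hat\Sigma^\top\|=O_P(1)$.

Since $\theta$ has minimal norm, $\theta=\Sigma^\top y$ for some fixed $y$. Therefore

$$\hat\theta-\theta=V\hat\Sigma^\top\zeta-\tau V\theta=V\hat\Sigma^\top(\zeta-\tau y)+\tau VE^\top y.$$

Both terms are $O_P(\tau)$, because $\|\tau V\|\le1$. $\square$

### A.2 Proofs for Section 3

**Proof of Theorem 1.** By (3),

$$\rho_0(t)\,\mathcal F\mu(t)=\sum_jw_j\,\mathbb E[\epsilon_je^{\mathrm it^\top X}]\,\mathcal F\mu(t).$$

Terms with $u_j=0$ vanish, since $\epsilon_j$ is then centered and independent of $X$.

Fix $j$ with $u_j\ne0$. Since $u_j\epsilon_j=\mathbb E[X\mid\epsilon_j]$, we have $|u_j\epsilon_j|\le r$. Put $\omega=u_j/|u_j|$ and $t_z=t+z\omega/(3r)$, and define the entire functions

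$$f_1(z)=\mathbb E\big[e^{\mathrm it_z^\top u_j\epsilon_j}\big],\qquad f_2(z)=\mathbb E\big[e^{\mathrm it_z^\top(X-u_j\epsilon_j)}\big]\,\mathcal F\mu(t_z).$$

They satisfy $|f_1(z)|\le e^{|z|}$ and $|f_2(0)|\le\|\mu\|_1$. By independence,

$$f_1(z)f_2(z)=\mathcal F(P*\mu)(t_z),\qquad\big|\mathbb E[\epsilon_je^{\mathrm it^\top X}]\,\mathcal F\mu(t)\big|=\frac{3r}{|u_j|}\,|f_1'(0)f_2(0)|. \tag{10}$$

By Lemma A.2(i), the growth conditions of Lemma A.1 hold with $\varepsilon=\|P*\mu\|_t$. We apply that lemma in two ways.

First, $f_1(z_0)=1$ at $z_0=-3r\,\omega^\top t$. Taking $R=2+3r|t|$ gives

$$|f_1'(0)f_2(0)|\le C\varepsilon\log(e+r|t|).$$

Second, if $|f_1|\le1/N$ on the unit disc, Cauchy's estimate gives $|f_1'(0)f_2(0)|\le\|\mu\|_1/N$. Otherwise the lemma applies with $R=2+\log N$, and gives

$$|f_1'(0)f_2(0)|\le C\varepsilon\log(e+\log N).$$

Together these show that $|f_1'(0)f_2(0)|\le CL_N(t)\varepsilon+\|\mu\|_1/N$. Insert this into (10), multiply by $|w_j|$, sum over $j$ and use (4). $\square$

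**Proof of Theorem 2.** Define

$$D_1^2=4\int L_N(t)^2\|\hat P-P\|_{t,3r/2}^2\,\Lambda(dt),\qquad D_2=\|\hat Q-Q\|_K.$$

Both are norms of averages of independent centered elements of a Hilbert space. Since $|X_i|\le r$, $|X_i'|\le2r$ and $\sum_l(2/3)^{2l}\le2$,

$$\mathbb E D_1^2\le8\bar L^2/n,\qquad\mathbb E D_2^2\le2\bar L^2/m.$$

By Lemma A.2(ii), $\|(\hat P-P)*G'\|_K\le D_1$ for all probability measures $G'$ on $\mathbb B_r$ simultaneously. The true $G$ is feasible in step 2, so

$$\|\hat P*\hat G-\hat Q\|_K\le\|\hat P*G-\hat Q\|_K\le D_1+D_2.$$

The triangle inequality now gives $\|P*(\hat G-G)\|_K\le2D_1+2D_2$. Apply Theorem 1 to $\mu=\hat G-G$ and take the norm in $L^2(\Lambda)$:

$$\|\rho_0\mathcal F\hat G-\rho\|_\Lambda\le Cb\,(D_1+D_2+1/N).$$

Let $\bar\rho_0(t)=n^{-1}\sum_i\xi_ie^{\mathrm it^\top X_i}$ and $D_3=\|\bar\rho_0-\rho_0\|_\Lambda$, so that $\mathbb E D_3^2\le b^2/n$. Since $|\mathcal F\hat G|\le1$ and $|\hat\xi_i-\xi_i|\le r|\hat\theta-\theta|$,

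$$\|\hat\rho-\rho_0\mathcal F\hat G\|_\Lambda\le D_3+r|\hat\theta-\theta|.$$

As $\bar L\ge1$, the claim holds with $\mathcal E=Cb(D_1+D_2+1/N)+D_3$. The rate for $\hat\theta$ is Lemma A.3. $\square$

**Proof of Corollary 1.** For $g\in\mathcal H$ we have $\|g\|_\infty\le\|g\|_{\mathcal H}$. We also have $|\int g\,d\sigma|\le\|g\|_{\mathcal H}\|\mathcal F\sigma\|_\Lambda$ for every finite signed measure $\sigma$. Put $\eta=r|\hat\theta-\theta|$, and compare $\hat\ell(g)$ with (6) term by term.

- The first terms differ by at most $|n^{-1}\sum_i\xi_i^2-\mathbb E\xi^2|+2b\eta+\eta^2$.
- The middle terms differ by at most $2\|g\|_{\mathcal H}\|\hat\rho-\rho\|_\Lambda$.
- The last terms differ by at most $\|g\|_{\mathcal H}^2$ times the Hilbert–Schmidt norm of $\int k(x,\cdot)^{\otimes2}(\hat Q-Q)(dx)$. This norm has second moment at most $1/m$.

Since $|X|\le2r$ at test time, we also have

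$$|\mathcal R(f_g)-\mathcal R(\theta^\top x+g)|\le4\eta(b+\|g\|_{\mathcal H})+4\eta^2.$$

Theorem 2 gives the first claim. The second follows from these bounds and $\hat\ell(\hat g)\le\hat\ell(g)$.

For the last claim it suffices that $\mathcal H$ be dense in $L^2(Q)$. If $h\in L^2(Q)$ is orthogonal to $\mathcal H$, then $\mathcal F(hQ)$ vanishes $\Lambda$-almost everywhere. By continuity and full support it vanishes everywhere, so $h=0$. $\square$

**Proof of Corollary 2.** Let $\Lambda$ be uniform on $\mathbb B_T$, where $T=(N/(\log\log N)^2)^{1/(2\alpha+d_X)}$. Put $h=g^*p_Q$, whose Fourier transform is $\rho$. Let $\hat h$ and $\hat p$ be the inverse Fourier transforms of $\hat\rho$ and $\mathcal F\hat Q$, each restricted to $\mathbb B_T$. By Plancherel's theorem and Theorem 2,

$$\|\hat h-h\|_2^2+\|\hat p-p_Q\|_2^2=O_P\big(T^{d_X}(\log\log N)^2/N+T^{-2\alpha}\big).$$

Let $\hat g(x)$ minimize $|\hat h(x)-y\hat p(x)|$ over $y\in[-b,b]$. Since $|g^*|\le b$, we have pointwise

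$$|\hat g-g^*|\,p_Q\le|\hat g\hat p-\hat h|+b|\hat p-p_Q|+|\hat h-h|\le2b|\hat p-p_Q|+2|\hat h-h|.$$

Square and integrate. $\square$

**Proof of Theorem 3.** Let $h(x)=p(x)\,\mathbb E[\xi\mid X=x]$, whose Fourier transform is $\rho_0$. Let $c$ denote constants that depend only on the training model, $r$ and $\alpha$.

For a signed measure $\mu$ on $\mathbb B_r$, apply Plancherel's theorem to each tensor in the definition of $\|\cdot\|_t$. This gives

$$\int\|P*\mu\|_t^2\,dt\le2(2\pi)^{d_X}\|p*\mu\|_2^2.$$

Put $T=m^{1/\alpha}$. For $|t|\le T$, apply Theorem 1 with $mT^{d_X/2}$ in place of $N$. For $|t|>T$, use $|\mathcal F\mu|\le\|\mu\|_1$ and $\int_{|t|>T}|\rho_0|^2\le c/m^2$. We obtain

$$\|h*\mu\|_2\le c\big(\log\log m\,\|p*\mu\|_2+\|\mu\|_1/m\big). \tag{11}$$

We may set $g=0$ outside $\mathbb B_{2r}$, so that $g\in L^2$. Consider the space of pairs $(\varphi,\mu)$, with $\varphi\in L^2$ and $\mu$ a signed measure on $\mathbb B_r$, under the norm $\log\log m\,\|\varphi\|_2+\|\mu\|_1/m$. By (11), the functional

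$$(p*\mu,\ \mu)\ \longmapsto\ \int g\,(h*\mu)$$

has norm at most $c\|g\|_2$ on the subspace where it is defined. Extend it by the Hahn–Banach theorem, and let $\tilde g\in L^2$ represent the extension on the first coordinate. Then $\|\tilde g\|_2\le c\|g\|_2\log\log m$. Taking $\mu=G$ gives

$$\big|\mathbb E_{te}[\xi g(X)]-\mathbb E_{te}[\tilde g(X)]\big|\le c\|g\|_2/m.$$

Each $X_i'$ has a density bounded by $\|p\|_\infty$, so $\operatorname{Var}\tilde g(X_i')\le\|p\|_\infty\|\tilde g\|_2^2$. The result follows from (6). The construction used only $g$, $m$, $r$, $p$ and $h$. $\square$

**Proof of Proposition 1.** Let $V$ stand for any of $A$, $\epsilon_j$ or $\Delta_i$. Choose $\tau=O(\log N)$ such that, for all of them,

$$\mathbb E[(1+|V|)\mathbf 1\{|V|>\tau\}]\le N^{-2}.$$

Let $E_V$ be the union of $\{|V|>\tau\}$ and an independent event of probability $N^{-2}$. On $E_V$, replace $V$ by $\mathbb E[V\mid E_V]$. The modified variables remain independent, keep their means and are bounded by $\tau+1$. Their fourth moments do not increase.

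Define $X$, $Y$ and $\xi$ from the modified variables by (2) and (3). The bounds in Assumption 4 and (4) then hold with $r$ and $b$ of order $\log N$. Apart from Lemma A.3, the proofs of Theorem 2 and Corollary 1 use only these bounds, equations (2) and (3), independence and centering. Lemma A.3 applies directly to the original model.

The two data sets coincide with probability $1-O(1/N)$. A single test point is modified with probability $O(N^{-2})$. By the Cauchy–Schwarz inequality, the modification changes $\rho$ by $O(1/N)$, uniformly in $t$. It changes $\mathcal R(f_g)$ by $O(1/N)\,(1+|\hat\theta-\theta|+\|g\|_{\mathcal H})^2$. The conclusions therefore transfer to the original model. $\square$

### A.3 Proofs for Section 4

**Proof of Theorem 4.** The upper bound is Theorem 2 with $\hat\theta=0$ and $\Lambda$ uniform on $\{t,-t\}$.

For the lower bound, let $q$ be the largest multiple of four with $q\le\min\{2T/\pi,\ \tfrac12\log_2m\}$, and put $t=\pi q/2$.

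*Step 1: The training model.* The roots of $z^q+1$ with negative real part are

$$\omega_l=\exp\Big(\frac{\mathrm i\pi}2+\frac{\mathrm i\pi(2l-1)}q\Big),\qquad l=1,\dots,q/2.$$

Let $\Pi(z)=\prod_l(z-\omega_l)$. Pairing conjugate roots writes $\Pi$ as a product of $q/4$ polynomials $z^2+cz+1$ with $0<c<2$. Hence $\Pi$ has nonnegative coefficients, and $\Pi(1)\le2^{q/2}$. The other roots of $z^q+1$ are the $-\omega_l$, so

$$\Pi(z)\Pi(-z)=1+z^q. \tag{12}$$

Let $S$ have generating function $\Pi(z)/\Pi(1)$. It takes values in $\{0,\dots,q/2\}$ and has mean $q/4$. Let $A$ be an independent random sign, and set

$$Y=S/q-1/4,\qquad X=Y+A,\qquad W=A.$$

Then $\theta=0$, and the sum in (4) equals one.

*Step 2: Two interventions.* Define

$$U(z)=\frac1q\sum_{l=0}^{q-1}z^l,\qquad\tilde U(z)=\frac1q\sum_{l=0}^{q-1}\cos\Big(\frac{\pi l}2\Big)z^l,\qquad V(z)=\frac1{3q}\sum_{l=-q}^{2q-1}z^l.$$

Note that $\tilde U(1)=0$ and $\tilde U(\mathrm i)=1/2$. Put $\varepsilon=1/(5\sqrt m)$ and $\tau=\varepsilon\Pi(1)^2$. The choice of $q$ ensures that $\tau\le1$.

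Let the $\Delta_i$ be independent copies of $J/q$, where $J$ has one of the two generating functions

$$G_\pm(z)=\frac12V(z)+\frac{\Pi(z)U(z)\pm\tau\,\Pi(-z)\tilde U(z)}{2\Pi(1)}.$$

The coefficients of $\Pi(z)U(z)$ dominate those of $\Pi(-z)\tilde U(z)$ in absolute value, and $G_\pm(1)=1$. Both are therefore probability distributions. Since $|\Delta_i|\le2$, both settings belong to $\mathcal M$.

*Step 3: The test samples are close.* By (12), the two generating functions of $S+J$ differ by

$$\varepsilon(1+z^q)\tilde U(z).$$

The coefficients of this polynomial are supported on $\{0,\dots,2q-1\}$ and have modulus at most $\varepsilon/q$. Because of the component $V$, both distributions give each of these points mass at least $1/(6q)$. Their $\chi^2$-divergence is thus at most $12\varepsilon^2$.

A test covariate is a function of $S+J$ and the independent sign $A$. The Kullback–Leibler divergence between the two test samples is therefore at most $12m\varepsilon^2=12/25$. By Pinsker's inequality, their total variation distance is below $1/2$. The training data have the same distribution in both settings.

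*Step 4: The values of $\rho(t)$ are separated.* At test time, $e^{\mathrm itX}=\mathrm i^{\,S+J-q/4}$. The polynomial in Step 3 equals $\varepsilon$ at $z=\mathrm i$. Weighting by $Y$ multiplies it by $q^{-1}(z\Pi'(z)/\Pi(z)-q/4)$. Hence

$$|\rho_+(t)-\rho_-(t)|=\frac\varepsilon q\,\Big|\sum_{l=1}^{q/2}\Big(\frac{\mathrm i}{\mathrm i-\omega_l}-\frac12\Big)\Big|=\frac\varepsilon{2q}\sum_{l=1}^{q/2}\cot\frac{\pi(2l-1)}{2q}.$$

All terms in the last sum are positive, and $\cot x\ge\pi/(4x)$ on $(0,\pi/4]$. Thus

$$|\rho_+(t)-\rho_-(t)|\ge\frac\varepsilon4\sum_{l=1}^{q/4}\frac1{2l-1}\ge\frac{\log q}{C\sqrt m}.$$

By Step 3 and Le Cam's two-point bound, every estimator has expected error at least a quarter of this in one of the two settings. Finally, $\log q\ge\log(e+\min\{T,\log m\})/C$. $\square$

**Proof of Proposition 2.**

(a) Since $\Gamma_Y$ is not in the range of $\Gamma_X^\top$, there is a vector $a$ with $\Gamma_Xa=0$ and $\Gamma_Y^\top a\ne0$. The shifts $\Delta=\pm a$ give identically distributed data. Their Bayes predictors differ by the constant $2\Gamma_Y^\top a$. The two excess risks of any predictor therefore average to at least $(\Gamma_Y^\top a)^2$.

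(b) Take $S$, $A$ and the two shifts from the conceptual example. Set $X=A+\epsilon_X$ and $Y=\epsilon_Y$, where

$$\epsilon_X=S/q-1/2,\qquad\epsilon_Y=(-1)^S.$$

Then $\theta=0$, and at test time $Ye^{\mathrm i\pi qX}=(-1)^J$. Hence $\rho(\pi q)=\pm1$. By (1), the two test samples are within $m2^{-q}$ in total variation. Choose $q\ge\log_2(2m)$ and apply Le Cam's bound.

(c) For even $q$, let $\pi_+$ put mass $1/2$ at $1$, mass $1/4$ at $-1$, and mass $1/8$ at each of $-1\pm1/q$. Let $\pi_-$ be its reflection about zero. Both are centered, and

$$\int e^{\mathrm i\pi qx}\,\pi_\pm(dx)=\frac12,\qquad\int xe^{\mathrm i\pi qx}\,\pi_\pm(dx)=\pm\frac12.$$

Let $A,\epsilon_Y,\epsilon_W$ be independent and uniform on $[-1,1]$, and set

$$X=A+H_1+H_2,\qquad Y=H_1+\epsilon_Y,\qquad W=A+\epsilon_W.$$

In one model $(H_1,H_2)\sim\pi_+\otimes\pi_-$, and in the other $(H_1,H_2)\sim\pi_-\otimes\pi_+$. Both have $\theta=0$. Under $do(A:=0)$ they give the same distribution of $X$, while $\rho(\pi q)=\pm1/4$.

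As $q\to\infty$, the two distributions of $(H_1,H_2)$ have the same weak limit. The independent summand $(A,\epsilon_Y,A+\epsilon_W)$ has a Lebesgue density. The total variation distance between the two training distributions therefore tends to zero. Choose $q$ so that it is below $1/(2n)$, and apply Le Cam's bound. $\square$

## References

Alabdulmohsin, I., et al. Adapting to latent subgroup shifts via concepts and proxies. *AISTATS*, 2023.

Butterworth, S. On the theory of filter amplifiers. *Experimental Wireless and the Wireless Engineer*, 7, 1930.

Chen, Y. and Bühlmann, P. Domain adaptation under structural causal models. *Journal of Machine Learning Research*, 22, 2021.

Efron, B. Tweedie's formula and selection bias. *Journal of the American Statistical Association*, 106, 2011.

Fan, J. On the optimal rates of convergence for nonparametric deconvolution problems. *Annals of Statistics*, 19, 1991.

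García Meixide, C. and Ríos Insua, D. Unsupervised domain adaptation under hidden confounding. arXiv:2402.15502, 2024.

Gretton, A., Borgwardt, K., Rasch, M., Schölkopf, B., and Smola, A. A kernel two-sample test. *Journal of Machine Learning Research*, 13, 2012.

Iglesias-Alonso, M., Schur, F., von Kügelgen, J., and Peters, J. Transferring causal effects using proxies. arXiv:2510.25924, 2025.

Jiang, W. and Zhang, C.-H. General maximum likelihood empirical Bayes estimation of normal means. *Annals of Statistics*, 37, 2009.

Kostin, J., Gnecco, N., and Yang, F. Achievable distributional robustness when the robust risk is only partially identified. arXiv:2502.02710, 2025.

Londschien, M. CVaR anchor regression protects against rare shifts. arXiv:2609.27034, 2026.

Oberst, M., Thams, N., Peters, J., and Sontag, D. Regularizing towards causal invariance: Linear models with proxies. *ICML*, 2021. arXiv:2103.02477.

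Pensky, M. Empirical Bayes estimation of a location parameter. *Statistics & Decisions*, 15, 1997.

Prashant, P., Khatami, S. B., Ribeiro, B., and Salimi, B. Scalable out-of-distribution robustness in the presence of unobserved confounders. *AISTATS*, 2025.

Rahiminasab, Z., Soumi, R., Klami, A., and Kaski, S. Point-identification of a robust predictor under latent shift with imperfect proxies. arXiv:2603.15158, 2026.

Raphan, M. and Simoncelli, E. P. Least squares estimation without priors or supervision. *Neural Computation*, 23, 2011.

Robbins, H. An empirical Bayes approach to statistics. *Third Berkeley Symposium on Mathematical Statistics and Probability*, 1956.

Rothenhäusler, D., Meinshausen, N., Bühlmann, P., and Peters, J. Anchor regression: Heterogeneous data meet causality. *Journal of the Royal Statistical Society B*, 83, 2021.

Schneider, N., Goshtasbpour, S., and Perez-Cruz, F. Anchor data augmentation. arXiv:2311.06965, 2023.

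Shen, X., Bühlmann, P., and Taeb, A. Causality-oriented robustness: Exploiting general noise interventions. arXiv:2307.10299, 2023.

Titchmarsh, E. C. *The Theory of the Riemann Zeta-Function*. Oxford University Press, 2nd edition, 1986.

Tsai, K., et al. Proxy methods for domain adaptation. *AISTATS*, 2024.

Zhang, K., Schölkopf, B., Muandet, K., and Wang, Z. Domain adaptation under target and conditional shift. *ICML*, 2013.
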